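\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{alg}{Algorithm}

\newcommand{\CC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\miss}{miss}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\avg}{avg}

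\title{Structure learning over finite alphabets:\\ a classification of the tractable interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Statistical algorithms need time $p^{\Omega(d)}$ to learn the graph of a general graphical model on $p$ nodes of degree $d$. We determine, over every finite alphabet, which restrictions on the interactions remove the dependence of this exponent on $d$. The answer covers every closed convex cone of interactions that allows external fields and is preserved by conditioning. It is governed by a new parameter $r^*$, the \emph{essential order}, which can be finite even when the interactions have unbounded order.

Our first result is an algorithm that learns any such class from $O(\log p)$ samples in time $\Ot(p^{r^*})$, at every temperature. With three or more labels this gives tractable classes that are neither ferromagnetic nor of bounded order. Our second result is an unconditional converse. A class that is ferromagnetic for some ordering of the alphabet can be learned in time $\Ot(p^2)$, and for \emph{every} other class statistical algorithms need $p^{\Omega(r^*)}$ queries. For example, the attractive many-body Potts model is tractable with two colors and intractable with three.
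\end{abstract}

\section{Introduction}

A graphical model describes a high-dimensional distribution through its direct dependencies, and these often have to be discovered from data. In structure learning we observe independent samples from a distribution
\[
\P(x)\propto \exp H(x),\qquad x\in Q^p,
\]
where $Q$ is an alphabet of $q$ labels, and we must find its conditional independence graph $G$. If $G$ has maximum degree $d$, exhaustive search succeeds with $O(\log p)$ samples in time $\Ot(p^{d+2})$ \cite{BMS}.

Bresler, Gamarnik, and Shah \cite{BGS} proved that the statistical algorithms of Feldman et al.\ \cite{FGRVX} need time $p^{\Omega(d)}$. They proposed to call an algorithm tractable if its exponent does not grow with $d$, and they observed that tractability requires a restriction on the graph or on the interactions. In this paper we determine which restrictions suffice.

\subsection{Restricting the interactions}

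Early efficient algorithms relied on correlation decay \cite{BM}. Strongly repelling pairwise models were shown in \cite{BGS} not to need it, and Bresler \cite{Bresler} then learned all bounded-degree Ising models in time $\Ot(p^2)$. Models whose interactions involve at most $r$ variables can be learned in time $p^{O(r)}$ over any alphabet \cite{HKM,KM,VML}. Ferromagnetism is a second known source of tractability, and it helps even when there are latent variables \cite{BKMM,Goel}. (One can also change the data, for instance by observing dynamics \cite{GMM}. We keep to independent samples.)

The lower bounds in \cite{BGS,HKM,KM} all rest on one example, the noisy parity. They say nothing about a class that does not contain it, such as the many-body repelling models or the many-body Potts models.

\medskip\noindent{\bf Question 1:} For which classes of interactions is structure learning tractable on all graphs of bounded degree?\medskip

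We use the following notion of a class. Its third condition is a form of the self-reducibility used in \cite{BGS}.

\begin{definition}\label{d:class}
A \emph{class} $\CC$ is a set of real functions of finitely many $Q$-valued variables such that
\begin{enumerate}
\item[(i)] $\CC$ contains every function of one variable (the external fields);
\item[(ii)] $\CC$ is closed under injective renaming of variables, adding unused variables, nonnegative linear combinations, and limits on a fixed set of variables;
\item[(iii)] $\CC$ is closed under conditioning, that is, fixing a variable to a label.
\end{enumerate}
\end{definition}

For a pair of distinct labels $u=(a,b)$, write $\bar u=(b,a)$ and
\[
\partial_i^uH=H|_{x_i=a}-H|_{x_i=b}.
\]
Let $\Inf_jF$ be the largest change in a function $F$ caused by changing $x_j$ alone. Nodes $i\neq j$ are adjacent in $G$ exactly when $\Inf_j\partial_i^uH>0$ for some $u$. Let $\CC(d,\alpha,\beta)$ consist of the $H\in\CC$ that satisfy the usual nondegeneracy conditions: $G$ has maximum degree at most $d$, all $|\partial_i^uH|\le\beta$, and $\max_u\Inf_j\partial_i^uH\ge\alpha>0$ for every edge $\{i,j\}$.

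We call $\CC$ \emph{tractable} if there is an exponent $f$ such that, for all $d,\alpha,\beta$, some statistical algorithm recovers the graph of every model in $\CC(d,\alpha,\beta)$ with probability $2/3$ in time $O(p^f)$. Implied constants may depend on $\CC,d,\alpha,\beta$.

We call $\CC$ \emph{ferromagnetic} if $Q$ has a total order for which every $H\in\CC$ is supermodular. This means that $\partial_i^u\partial_j^vH\ge0$ whenever $i\ne j$ and both $u$ and $v$ list their larger label first.

\subsection{The essential order}

\noindent{\bf Question 2:} Are bounded order and ferromagnetism the only reasons for tractability?\medskip

They are not. Conditioned on $x_i\in\{a,b\}$, the variable $x_i$ follows a logistic model with log-odds $\partial_i^{(a,b)}H$. Some pairs of labels may give much simpler regressions than others, and the learner is free to begin with the simplest.

The \emph{degree} of a function is the least $m$ such that it is a sum of functions of at most $m$ variables. The \emph{order} of a class is the supremum of the degrees of its members.

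\begin{definition}\label{d:ess}
A pair $u$ is \emph{active} in $H$ if $\partial_i^uH$ is nonconstant for some $i$. In that case put $\ord_H(u)=1+\max_i\deg\partial_i^uH$. The \emph{essential order} of $\CC$ is
\[
r^*(\CC)=\sup_{H\in\CC}\ \min_{u\text{ active in }H}\ \ord_H(u),
\]
where $H$ ranges over the members that have an active pair. If there are none we set $r^*=2$.
\end{definition}

In a given model the simplest pair may reveal only a small part of the graph. We show that self-reducibility nevertheless allows the learner to finish at the same cost.

\begin{theorem}\label{t:upper}
With probability $1-o(1)$, the graph of a model in $\CC(d,\alpha,\beta)$ can be recovered from $O(\log p)$ samples
\begin{enumerate}
\item[(i)] in time $O(p^2\log p)$ if $\CC$ is ferromagnetic;
\item[(ii)] in time $O(p^{r}\log p)$ if $r=r^*(\CC)$ is finite.
\end{enumerate}
Statistical algorithms achieve the same running times.
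\end{theorem}

Here is an example. Let $Q=\{-1,0,1\}$ and $r\ge2$, and consider the class generated by the fields and the factors
\begin{equation}\label{e:example}
-\sum_{\{i,j\}\in\Gamma}x_ix_j+U\big((x_i^2)_{i\in S}\big).
\end{equation}
The set $S$ and the function $U$ with $|U|\le1$ are arbitrary, and $\Gamma$ is any graph on $S$ with independence number at most $r$. This is a lattice gas with antiferromagnetic exchange and many-body interactions between the occupation numbers. It is not ferromagnetic, and $U$ may be a parity of any size. If a model has an exchange term, then the pair $(1,-1)$ is active and has order $2$. If it has none, then all its factors have $|S|\le r$. Hence $r^*=r$, and the class can be learned in time $\Ot(p^r)$. The guarantees of \cite{HKM,KM,VML} for this class have an exponent that grows with $d$.

\subsection{The classification}

Our main result says that there is no further source of tractability.

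\begin{theorem}\label{t:lower}
Let $\CC$ be a class that is not ferromagnetic, and let $r\le r^*(\CC)$ be a positive integer. There are $d,\alpha,\beta$ such that statistical algorithms need $\Omega(p^{r/40})$ oracle calls to learn the graphs of $\CC(d,\alpha,\beta)$.
\end{theorem}

Together, the two theorems answer Question~1.

\begin{theorem}\label{t:main}
Over any finite alphabet, a class is tractable if and only if it is ferromagnetic or has finite essential order. For a class that is not ferromagnetic, the optimal exponent lies between $r^*/40$ and $r^*$.
\end{theorem}

We list some consequences.

\emph{Potts models.} The $P^n$ Potts model of computer vision \cite{KKT} has fields and factors $J_{S,a}\mathbf 1\{x_i=a\ \forall i\in S\}$ with $J_{S,a}\ge0$. Its essential order is infinite. If at most two colors are rewarded, we place them at the two ends of $Q$ and the class is ferromagnetic. If three are rewarded, the middle one violates supermodularity. The class is then intractable, although every factor rewards agreement.

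\emph{Binary and repelling models.} For $q=2$ the essential order equals the order. In particular the many-body version of the repelling models of \cite{BGS}, with factors $-\beta_S\prod_{i\in S}x_i$ on $\{0,1\}^p$ and $\beta_S\ge0$, is intractable.

\emph{Restricting the graph.} Suppose that $G$ is also confined to a family closed under subgraphs and disjoint unions. If the family has bounded cliques, then the models have bounded order and learning is tractable. Otherwise Theorem~\ref{t:main} is unchanged, because our hard models have components of bounded size.

Theorem~\ref{t:main} is an analogue for learning of the classifications of conservative constraint languages for optimization \cite{KZ} and approximate counting \cite{CDG}. Those rest on gadgets with auxiliary variables. The difficulty in learning is that every variable is observed. At positive temperature a gadget fails with constant probability, and correlations between failures can expose the structure that it was meant to hide. Most of our work goes into cancelling these correlations exactly.

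As in \cite{BGS}, the lower bound concerns statistical algorithms. We leave open its extension to all algorithms under a standard assumption, and whether the factor $40$ can be removed. The constant in Theorem~\ref{t:upper}(ii) comes from compactness and is not explicit.

\section{Learning ferromagnetic models}\label{s:ferro}

We begin with the ferromagnetic case. It follows from known ideas, and it introduces a subroutine needed later. Fix $H\in\CC(d,\alpha,\beta)$. Given any values of the other variables, each label has probability at least $e^{-\beta}/q$. In this section and the next, $c$ denotes positive constants that depend only on $q,d,\alpha,\beta$. We write $N_{G'}(i)$ and $N_{G'}[i]$ for the open and closed neighborhoods of $i$ in a graph $G'$.

The subroutine enlarges a graph $G'$ of candidate edges. Its first step is the greedy procedure of \cite{Bresler,HKM}, except that it adds whole neighborhoods of $G'$ at a time.

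\begin{alg}[\textsc{Refine}]
Input: a graph $G'$ of bounded degree, an integer $r\ge2$, and a threshold $\tau>0$.
\begin{enumerate}
\item For each $i$, start with $S_i=N_{G'}(i)$. While there are nodes $j_1,\dots,j_{r-1}$ such that the set $T=\bigcup_lN_{G'}[j_l]\setminus\{i\}$ has estimated mutual information $I(x_i;x_T\mid x_{S_i})\ge\tau$, add $T$ to $S_i$.
\item For each pair $u=(a,b)$, each $i$, and each $j\in S_i$, let $\mathrm{score}_u(i,j)$ be an estimate of $\Inf_jL_i^u$, where
\[
L_i^u(x_{S_i})=\log\frac{\P(x_i=a\mid x_{S_i})}{\P(x_i=b\mid x_{S_i})}.
\]
All other scores are zero.
\item For each $u$, find the least $\lambda\ge0$ such that the edges $\{i,j\}$ with $\mathrm{score}_u(i,j)>\lambda$ form a graph of maximum degree at most $d$. Output the union $G''$ of these graphs and $G'$.
\end{enumerate}
\end{alg}

Call a run \emph{accurate} if every estimate has error at most $\tau/2$. In an accurate run each addition lowers the conditional entropy of $x_i$ by at least $\tau/2$, so the sets $S_i$ have bounded size. The output also has bounded degree. Every estimated quantity is a continuous function of a marginal on boundedly many variables, whose entries are bounded away from zero. By Hoeffding's inequality and a union bound over these marginals, $O(\log p)$ samples make the run accurate with probability $1-o(1)$. The time is $O(p^r\log p)$. A statistical algorithm obtains each of the $O(p^r)$ marginals it needs from $O(\log p)$ oracle calls.

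We measure progress separately for each pair of labels, by
\[
\miss(G',u)=\max\big\{\Inf_j\partial_i^uH:\ j\notin N_{G'}[i]\big\},
\]
where an empty maximum is zero. If $\miss(G',u)<\alpha$ for all $u$, then $G\subseteq G'$.

\begin{lemma}\label{l:score}
Let $\epsilon(u)=\max\{\Inf_j\partial_i^uH:j\notin S_i\cup\{i\}\}$ at the end of Step~1. In an accurate run, $\miss(G'',u)\le4d\,\epsilon(u)+2\tau$.
\end{lemma}
\begin{proof}
Let $F=\partial_i^uH$. We have $L_i^u=\log\E[e^F\mid x_{S_i},x_i=b]$. Once $x_{S_i}$ is fixed, $F$ varies by at most $d\epsilon(u)$, so $|L_i^u-F|\le d\epsilon(u)$. Every score is therefore within $\epsilon'=2d\epsilon(u)+\tau$ of the corresponding $\Inf_jF$. Scores above $\epsilon'$ belong to edges of $G$, so Step~3 chooses $\lambda\le\epsilon'$. It then includes $\{i,j\}$ whenever $\Inf_jF>2\epsilon'$.
\end{proof}

Once we have a bounded-degree graph $G'\supseteq G$, we can \emph{prune} it. Taking $S_i=N_{G'}(i)$ gives $L_i^u=\partial_i^uH$. So for $\tau<\alpha$, the edges of $G$ are exactly those with some score above $\alpha/2$.

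The next lemma uses the FKG inequality \cite{FKG}: if $H$ is supermodular on a product of finite chains, then increasing functions are nonnegatively correlated. Goel \cite{Goel} used it in a similar way.

\begin{lemma}\label{l:ferro}
If $\CC$ is ferromagnetic, $\{i,j\}$ is an edge, and $i,j\notin S$, then $I(x_i;x_j\mid x_S)\ge c$.
\end{lemma}
\begin{proof}
By telescoping, there are consecutive labels $a<a'$, consecutive labels $b<b'$, and an assignment to $N_G(i)\setminus\{j\}$ at which $\partial_i^{(a',a)}\partial_j^{(b',b)}H\ge\alpha/q^2$. Let $g(x_j,\cdot)$ be the probability that $x_i\ge a'$ given all the other variables. By supermodularity $g$ is increasing in each of them. At the chosen assignment, changing $x_j$ from $b$ to $b'$ multiplies the odds of this event by at least $e^{\alpha/q^2}$, so $g(b',\cdot)-g(b,\cdot)\ge c$ there. The FKG inequality, with $x_S$ fixed and $x_j\in\{b,b'\}$, gives
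\[
\P(x_i\ge a'\mid x_j=b',x_S)-\P(x_i\ge a'\mid x_j=b,x_S)\ge\E\big[g(b',\cdot)-g(b,\cdot)\mid x_j=b,x_S\big].
\]
The integrand is nonnegative, and the chosen assignment occurs together with $x_j=b$ with probability at least $c$. So the right side has mean at least $c$ over $x_S$. Both $b$ and $b'$ have conditional probability at least $c$, and Pinsker's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}(i)]
Run \textsc{Refine} on the empty graph with $r=2$ and a small constant $\tau$. By Lemma~\ref{l:ferro}, each $S_i$ contains $N_G(i)$. By Lemma~\ref{l:score} the output contains $G$, and we prune it.
\end{proof}

\section{Learning models of bounded essential order}

We now iterate the subroutine. The number of rounds depends only on the alphabet.

\begin{alg}[\textsc{Peel}]
Let $r=r^*(\CC)$ and $L=\binom q2$, and let $G_0$ be the empty graph. For $0\le\ell<L$ let $G_{\ell+1}=\textsc{Refine}(G_\ell,r,\tau)$. Prune $G_L$ and output the result.
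\end{alg}

Fix a reference label $*$. Every function has an expansion $F=\sum_UF_U$, where
\begin{equation}\label{e:mobius}
F_U(x_U)=\sum_{U'\subseteq U}(-1)^{|U\setminus U'|}F(x_{U'},*,\dots,*).
\end{equation}
For $J\subseteq U$, each value of $F_U$ is a signed sum of $2^{|U\setminus J|}$ values of a mixed difference of $F$ in the variables $J$. In particular, a function of degree at least $m$ has a nonzero mixed difference in exactly $m$ variables.

The following lemma is a version, for one pair of labels, of the mutual information bound of Hamilton, Koehler, and Moitra \cite{HKM}.

\begin{lemma}\label{l:info}
Let $F=\partial_i^uH$, and suppose that $i,j\notin S$ and $\Inf_jF\ge\epsilon$. Then some $U\subseteq N_G(i)$ has $\|F_U\|_\infty\ge c\epsilon^2$ and $I(x_i;x_U\mid x_S)\ge c\epsilon^4$.
\end{lemma}
\begin{proof}
Let $u=(a,b)$, and use primes for the law conditioned on $x_i\in\{a,b\}$. Put $y=1$ if $x_i=a$ and $y=-1$ if $x_i=b$. Given the other variables, $y$ has mean $\tanh(F/2)$, and $|F|\le\beta$. Hence
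\[
\E'\Cov'(y,F\mid x_S)\ge c\,\E'\Var'(F\mid x_S)\ge c\,\E'\Var'(F\mid x_{[p]\setminus\{j\}})\ge c\epsilon^2.
\]
The expansion of $F$ has at most $2^d$ terms. By Pinsker's inequality, one of them satisfies
\[
\|F_U\|_\infty\sqrt{I'(y;x_U\mid x_S)}\ge c\epsilon^2.
\]
Both factors are bounded above by constants, so both are at least $c\epsilon^2$. Finally, the chain rule gives $I(x_i;x_U\mid x_S)\ge\P(x_i\in\{a,b\})\,I'(y;x_U\mid x_S)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}(ii)]
It suffices to show that, for small enough $\tau$, every accurate run on every model in $\CC(d,\alpha,\beta)$ has $G\subseteq G_L$. Suppose not, and take a sequence of failing runs with $\tau\to0$. The number of nodes may vary along the sequence. Pass to a subsequence on which all the numbers $\miss(G_\ell,u)\in[0,2\beta]$ converge.

Let $\cP_\ell$ be the set of unordered pairs $u$ for which the limit is positive. These $L+1$ sets are decreasing and have at most $L$ elements. They are nonempty because the runs fail. So $\cP_\ell=\cP_{\ell+1}=:\cP$ for some $\ell<L$. We will construct a member of $\CC$ whose active pairs are exactly $\cP$, each of order $r+1$.

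Fix $u\in\cP$ and consider the round that produces $G_{\ell+1}$. Since $u\in\cP_{\ell+1}$, Lemma~\ref{l:score} shows that $\epsilon(u)$ is eventually bounded away from zero. Lemma~\ref{l:info} then gives $i$ and $U$ for which both $\|(\partial_i^uH)_U\|_\infty$ and $I(x_i;x_U\mid x_{S_i})$ are bounded away from zero.

Let $J$ be a maximal subset of $U\setminus S_i$ that is independent in $G_\ell$. The closed neighborhoods of its nodes cover $U\setminus S_i$. If $|J|\le r-1$, then for small $\tau$ Step~1 would not have stopped. So $|J|\ge r$, and we shrink $J$ to size $r$. Since $S_i\supseteq N_{G_\ell}(i)$, the set $J\cup\{i\}$ is independent in $G_\ell$.

By the remark after \eqref{e:mobius}, we can fix the variables outside $J\cup\{i\}$ so that a mixed difference of $\partial_i^uH$ in the variables $J$ is bounded away from zero. This conditioning of $H$ is a member of $\CC$ on $r+1$ variables. After subtracting a constant it is bounded by $(r+1)\beta$. Along a subsequence it converges to some $f_u\in\CC$, and $\ord_{f_u}(u)=r+1$.

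No pair $v\notin\cP$ is active in $f_u$. Indeed, for distinct $j,j'\in J\cup\{i\}$ we have $\Inf_{j'}\partial_j^vH\le\miss(G_\ell,v)\to0$, because $v\notin\cP_\ell$. The sum of the functions $f_u$, $u\in\cP$, on disjoint sets of variables now shows that $r^*(\CC)\ge r+1$. This is a contradiction.
\end{proof}

\section{Statistical algorithms and proof of Theorem~\ref{t:lower}}

\subsection{Background on statistical algorithms}

We use the same model as \cite{BGS}.

\begin{definition}[Unbiased oracle \cite{FGRVX}]
A statistical algorithm sees the data only through an oracle. It submits a function $h:Q^p\to\{0,1\}$ and receives $h(x)$ for a fresh sample $x$.
\end{definition}

In our hard models the variables are grouped into \emph{sites} of equal size. The heart of the proof is the following proposition.

\begin{proposition}\label{p:gadget}
Let $t\ge1$, and suppose that $\CC$ is not ferromagnetic and $r^*(\CC)\ge6t+5$. Then $\CC$ contains a model on finitely many identically distributed sites in which any $t$ sites are exactly independent, and some edge joins two different sites.
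\end{proposition}

Let this model have $n$ sites. Take $n$ groups of $m$ sites each, and let $\kappa=(\kappa_1,\dots,\kappa_n)$ be independent uniform permutations of $[m]$. Let $\mu_\kappa$ consist of $m$ independent copies of the model, where copy $j$ uses site $\kappa_i(j)$ of group $i$. Let $\mu_0$ be the law under which all sites are independent, with the same marginals.

\begin{lemma}\label{l:copies}
Uniformly over functions $h$ with values in $[0,1]$,
\[
\E_\kappa\big(\E_{\mu_\kappa}h-\E_{\mu_0}h\big)^2=O(m^{-(t-1)/2}).
\]
\end{lemma}
The proof is deferred to the Supplementary Material.

\begin{proof}[Proof of Theorem~\ref{t:lower}]
The class contains a nontrivial interaction between two variables. Placing it on a perfect matching gives $2^{\Omega(p\log p)}$ different graphs, and each call returns one bit. This proves the theorem for $r\le40$.

For $r>40$ let $t=\lfloor(r-5)/6\rfloor$, so that $(t-1)/4\ge(r-16)/24\ge r/40$. Take $m=\Theta(p)$ and pad with isolated nodes. The models $\mu_\kappa$ consist of copies of one fixed model, so they lie in $\CC(d,\alpha,\beta)$ for fixed $d,\alpha,\beta$.

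Couple a run of the algorithm on $\mu_\kappa$ with a run on $\mu_0$. The queries of the second run are independent of $\kappa$. By Lemma~\ref{l:copies}, runs with $N$ calls differ with probability $O(Nm^{-(t-1)/4})$. The graph of $\mu_\kappa$ determines a uniform perfect matching between two of the groups, so the second run outputs it with probability at most $1/m!$. Success with probability $2/3$ therefore needs $N=\Omega(m^{(t-1)/4})$.
\end{proof}

For Kearns' oracle \cite{Kearns} with tolerance $\tau$, the same argument with Chebyshev's inequality gives $N=\Omega(\tau^2m^{(t-1)/2})$.

It remains to prove Proposition~\ref{p:gadget}. We first build a site that stores a bit together with its negation, except for rare failures that we call defects. Parities of these bits can be expressed in $\CC$, at the price of an uncontrolled interaction between defects. We use the parities to force the bits into a codeword whose message lists the defects that are present. A weight on the message then adjusts the probability of each pattern of at most $t$ defects separately, and a fixed point theorem makes all these probabilities exactly right.

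\subsection{Sites}

Let $\cA$ be the set of ordered pairs that are active in some member of $\CC$. The proof of the next lemma uses a graph on pairs of labels, as in the work of Kolmogorov and \v Zivn\'y \cite{KZ}.

\begin{lemma}\label{l:site}
If $\CC$ is not ferromagnetic, it contains a function $H_{\rm site}$ of variables $(x_u)_{u\in\cA}$ with exactly two maximizers. In one, every $x_u$ is the first label of $u$. In the other, every $x_u$ is the second label of $u$. Moreover, $H_{\rm site}$ is invariant under the \emph{mirror}, which exchanges $x_u$ and $x_{\bar u}$ for all $u$.
\end{lemma}
\begin{proof}
Join $u,v\in\cA$ if some $B\in\CC$ on two variables has $\partial_1^u\partial_2^vB>0$. This relation is symmetric and is preserved by reversing both pairs. By conditioning, each $u\in\cA$ has a neighbor, possibly itself. We claim that the graph is connected.

For a component $\cK$, let $\mathcal F(\cK)$ be the set of functions $\partial_2^vB:Q\to\R$ with $v\in\cK$ and $B\in\CC$. Then
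\[
\cK=\{(a,b):\phi(a)>\phi(b)\text{ for some }\phi\in\mathcal F(\cK)\}.
\]
Any two nonconstant functions on $Q$ separate a common pair of labels. Hence every component equals $\cK$ or its reverse $\bar\cK$.

Suppose that $\cK\ne\bar\cK$. Then $\phi(a)\ge\phi(b)$ for all $(a,b)\in\cK$ and all $\phi\in\mathcal F(\cK)$. A sum of finitely many such $\phi$ makes all these inequalities strict. Order $Q$ by this sum, breaking ties arbitrarily. The pairs in $\cK$ are then decreasing and those in $\bar\cK$ are increasing. If $u,v$ are decreasing and $\partial_i^u\partial_j^vH<0$ somewhere, then conditioning shows that $u$ is joined to the increasing pair $\bar v$, which is impossible. So $\CC$ is ferromagnetic, a contradiction.

For every edge between distinct $u$ and $v$, place its function $B$ on $(x_u,x_v)$. Add fields so that, on the labels of $u$ and $v$, it equals a positive constant if both variables take their first label or both take their second, and zero otherwise. Add large penalties for $x_u$ taking a label outside $u$. By connectivity the sum has exactly the two stated maximizers. Finally, add its mirror image.
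\end{proof}

Put $k=6t+4$. Choose $f\in\CC$ that has an active pair, and all of whose active pairs have order at least $k+1$. Write $a\equiv b$ if $a=b$ or $(a,b)$ is not active in $f$. This is an equivalence relation. After subtracting fields, we may assume that $f$ depends only on the equivalence classes of its arguments.

A \emph{site} is a copy of the variables $(x_u)_{u\in\cA}$. Its \emph{state} is the vector of their equivalence classes, $\omega=(\omega(u))_u\in\Omega=(Q/{\equiv})^{\cA}$. Write $\bar\omega$ for the mirror image of $\omega$, and set $\omega^{+1}=\omega$ and $\omega^{-1}=\bar\omega$. The two maximizers in Lemma~\ref{l:site} have distinct states $o$ and $\bar o$. All other states are \emph{defects}. A function is \emph{even} or \emph{odd} in a site if the mirror of that site preserves it or changes its sign.

\subsection{Soft parities inside the class}

\begin{lemma}\label{l:parity}
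There is a map $\Phi$ from $\Omega$ to a Euclidean space with $|\Phi(\bar\omega)|=|\Phi(\omega)|$ and $|\Phi(\omega)-\Phi(\omega')|\ge1$ for $\omega\ne\omega'$. Writing $\Phi_0=\Phi-\Phi(o)$, there are also real functions $K_0(\omega_1,\dots,\omega_k)$ and $E(\omega_0,\dots,\omega_k)$, and a vector function $K(\omega_0;\omega_1,\dots,\omega_k)$, with the following properties.
\begin{enumerate}
\item[(i)] $K_0$ and $K$ are odd in each of $\omega_1,\dots,\omega_k$, and
\[
K_0(o,\dots,o)=1,\qquad K(\omega_0;o,\dots,o)=\Phi_0(\omega_0),\qquad K(o;\cdot)=0.
\]
\item[(ii)] $E$ is even in every argument. If $K^+$ and $K^-$ are the even and odd parts of $K$ in $\omega_0$, then
\[
E+c_0K_0+\la c,K^+\ra+\la c',K^-\ra\in\CC\qquad\text{whenever } |c_0|,\|c\|_\infty,\|c'\|_\infty\le1.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $(a,b)$ be active in $f$. Its order is at least $k+1$. So $f$ has a conditioning $f_{ab}(x_0,\dots,x_k)$, and there are $u_1,\dots,u_k\in\cA$, such that
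\[
\phi_{ab}=2^{-k}\partial_1^{u_1}\cdots\partial_k^{u_k}f_{ab}
\]
satisfies $\phi_{ab}(a)\ne\phi_{ab}(b)$. Let $\Phi(\omega)$ have the coordinates $\phi_{ab}(\omega(v))$, over all such $(a,b)$ and all $v\in\cA$. This map is injective, and the mirror permutes its coordinates. Scaling $f$ gives the required separation.

For a function $h$ of $k+1$ sites and $A\subseteq\{0,\dots,k\}$, define
\[
h^A(\omega_0,\dots,\omega_k)=\avg_{\varepsilon\in\{\pm1\}^{k+1}}\Big(\prod_{l\in A}\varepsilon_l\Big)\,h(\omega_0^{\varepsilon_0},\dots,\omega_k^{\varepsilon_k}).
\]
The mirror is a renaming of variables, and $1\pm\prod_{l\in A}\varepsilon_l\ge0$. Therefore $h\in\CC$ implies $h^\varnothing\pm h^A\in\CC$. The functions $g$ such that $E'\pm g\in\CC$ for some $E'$ even in every site form a vector space $\mathcal V$. We have just shown that it contains $h^A$ for all $h\in\CC$.

Let $\mathrm{Odd}(h)=h^{\{1,\dots,k\}}+h^{\{0,\dots,k\}}$. For the coordinate indexed by $(a,b)$ and $v$, take $h=f_{ab}(\omega_0(v),\omega_1(u_1),\dots,\omega_k(u_k))\in\CC$. Then $\mathrm{Odd}(h)(\omega_0,o,\dots,o)=\phi_{ab}(\omega_0(v))$. Let that coordinate of $K$ be $\mathrm{Odd}(h)-\mathrm{Odd}(h|_{\omega_0=o})$. To obtain $K_0$, fix the first argument of some $f_{ab}$ to a label at which $\phi_{ab}\ne0$, apply $\mathrm{Odd}$, and normalize. This gives (i).

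The function $K_0$ and all coordinates of $K^\pm$ lie in $\mathcal V$. The sum of their functions $E'$ satisfies (ii), by convexity.
\end{proof}

The function $E$ is the unwanted interaction between defects. We have no control over its sign or size.

\subsection{A code that lists the defects}

We use $n$ sites, where $n$ is a large power of two. Until the end of this section, asymptotics are as $n\to\infty$ with $\CC$, $f$, and $t$ fixed, and $\omega=(\omega_1,\dots,\omega_n)$ is a configuration of states. Let $\XX$ be the set of configurations with at most $t$ defects. The \emph{pattern} of $\omega\in\XX$ records which sites are defects, and their states up to the mirror. For each pattern $D$, including the empty one, we introduce a parameter
\[
\theta(D)\in[-\delta,\delta],\qquad\delta=n^{-t}.
\]
All estimates below are uniform in $\theta$.

\paragraph{The code.}
A \emph{list} is a sequence $y=((j_1,\sigma_1),\dots,(j_t,\sigma_t))$ of sites and states. We encode a site by $\log_2n$ bits and a state by $s$ bits, through a fixed surjection $\F_2^s\to\Omega$. The encoded lists then form a vector space $Y$ over $\F_2$ of size $O(n^t)$. A list is \emph{valid} if its sites are distinct. Let $Y'$ be a vector space over $\F_2$ of size $4n^t$, and let $Z=Y\times Y'$.

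Put $\gamma=n^{-1/2}\log n$. Choose $g_1,\dots,g_n\in Z$ so that the characters $\chi_i(z)=(-1)^{g_i\cdot z}$ satisfy
\begin{enumerate}
\item[(a)] $|\avg_i\chi_i(z)|\le\gamma$ for every $z\ne0$;
\item[(b)] for uniform $y'\in Y'$, any $t$ of the signs $\chi_i(0,y')$ are independent and uniform.
\end{enumerate}
Uniformly random vectors satisfy (a) with probability $1-o(1)$, by Hoeffding's inequality. They violate (b) with probability at most $n^t/|Y'|=1/4$. So such a choice exists.

Given $z=(y,y')$, define the \emph{relative states} $\eta_i=\omega_i^{\chi_i(z)}$. If $y$ is valid, the \emph{target} of $z$ is the configuration with $\eta_{j_l}=\sigma_l$ for all $l$ and $\eta_i=o$ elsewhere. It lies in $\XX$, and its pattern $D(y)$ depends only on $y$. Every pattern arises from some valid list.

\paragraph{The term that rewards a target.}
Define
\[
A_i(y)=\sum_{l:\,j_l=i}\Phi_0(\sigma_l),\qquad c_i(y)=2\Phi(o)+2A_i(y).
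\]
For a bounded function $W$ on $Y$, to be chosen shortly, let
\begin{equation}\label{e:T}
T_z(\omega)=\sum_{i=1}^n\avg_{I}\Big[\frac{W(y)}nK_0(\eta_I)+\big\la c_i(y),K(\eta_i;\eta_I)\big\ra\Big].
\end{equation}
Here and below, $I$ ranges over the ordered $k$-tuples of distinct sites other than $i$.

For a function $h$ on $Z$ write $\widehat h(b)=\avg_zh(z)(-1)^{b\cdot z}$. The indicator of an affine subspace has $\sum_b|\widehat h(b)|=1$, and $c_i$ is a bounded combination of $O(1)$ such indicators. We can therefore fix a constant $R$, independent of $n$ and $W$, with
\begin{equation}\label{e:R}
R\ge1+2\sum_b\|\widehat c_i(b)\|_\infty\qquad\text{for all }i.
\end{equation}
The main part of the unwanted interaction will be
\[
J_0(\omega)=R\sum_i\avg_IE(\omega_i,\omega_I).
\]
For $\omega\in\XX$, a random tuple $(i,I)$ contains two defects with probability $O(n^{-2})$. So on $\XX$ we have $J_0=e_0+\sum_ie(\omega_i)+O(1/n)$. Here $e_0=RnE(o,\dots,o)$, and $e$ is an even function of one site with $e(o)=0$. Let
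\[
\psi=|\Phi|^2-|\Phi(o)|^2,\qquad\Psi(\omega)=e_0+\sum_i(\psi+e)(\omega_i).
\]
The function $\psi$ is also even and vanishes at $o$. On $\XX$,
\begin{equation}\label{e:J0}
J_0-\Psi=-\sum_i\psi(\omega_i)+O(1/n).
\end{equation}

To estimate $T_z$ we use an elementary lemma, proved in the Supplementary Material.

\begin{lemma}\label{l:avg}
Let $\xi\in\{\pm1\}^n$ have mean $m$, and mark at most $t$ sites. Let $F(I)$ be a bounded function that depends only on which marked sites occur in which positions of $I$. Let $F_0$ be its value when none occurs. Then for each $i$,
\[
\avg_I\ F(I)\prod_{j\in I\text{ unmarked}}\xi_j=F_0m^k+O\big(n^{-1}\max(|m|,\gamma)^{k-2}\big).
\]
\end{lemma}

Fix $\omega\in\XX$ and $z$. Mark the defects, and let $\xi_j=-1$ if $\eta_j=\bar o$ and $\xi_j=1$ otherwise. Let $m_z$ be the mean of $\xi$, and let $N_z$ be the number of sites with $\eta_i\ne o$. Lemma~\ref{l:avg} applies to \eqref{e:T} because $K_0$ and $K$ are odd. Since $K(o;\cdot)=0$, only $N_z$ sites $i$ contribute to the second summand. Hence
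\begin{equation}\label{e:Test}
T_z=m_z^kB_z+O\big((N_z+1)\,n^{-1}\max(|m_z|,\gamma)^{k-2}\big),
\end{equation}
where $B_z=W(y)+\sum_i\la c_i,\Phi_0(\eta_i)\ra$. Completing the square gives
\begin{equation}\label{e:B}
B_z=W(y)+\sum_i\psi(\omega_i)+\sum_i|A_i|^2-\sum_i|\Phi_0(\eta_i)-A_i|^2.
\end{equation}
If $N_z=O(1)$, then $m_z=1-O(1/n)$, and \eqref{e:J0}--\eqref{e:B} yield
\begin{equation}\label{e:near}
T_z+J_0-\Psi=W(y)+\sum_i|A_i|^2-\sum_i|\Phi_0(\eta_i)-A_i|^2+O(1/n).
\end{equation}

\paragraph{The weight of a list.}
Put $M=1+t\max|\psi|$. For invalid $y$, let $W(y)=-\sum_i|A_i|^2$. For valid $y$, define $W(y)$ by the requirement
\begin{equation}\label{e:W}
(T_z+J_0-\Psi)(\text{target of }z)=M+\theta(D(y)).
\end{equation}
The left side has the form $a\,W(y)+a'$, with $a=1+O(1/n)$ and $a'=\sum_i|A_i|^2+O(1/n)$. The function $T_z$ is expressed in relative states, and $J_0$ and $\Psi$ are even. So by symmetry among the sites, $a$ and $a'$ depend on $z$ only through $\sigma_1,\dots,\sigma_t$. Thus $W$ is well defined and bounded, and for valid $y$,
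\begin{equation}\label{e:Wapprox}
W(y)=M-\sum_i|A_i|^2+O(1/n).
\end{equation}

At $\theta=0$, the value $W(y)$ depends only on the states $\sigma_l$ and on which of the sites $j_l$ coincide. It is therefore a bounded combination of $O(1)$ indicators of affine subspaces. The part that depends on $\theta$ is a function of $y$ bounded by $2\delta$. Its Fourier coefficients are at most $2\delta$ and lie on a fixed set of $|Y|=O(1/\delta)$ characters. Consequently
\begin{equation}\label{e:Wnorm}
\sum_b\sup_\theta|\widehat W(b)|=O(1).
\end{equation}

\paragraph{Membership in the class.}
Write $g_I=\sum_{j\in I}g_j$ and $\chi_I=\prod_{j\in I}\chi_j$. By oddness,
\[
K_0(\eta_I)=\chi_I(z)K_0(\omega_I),\qquad K(\eta_i;\eta_I)=\chi_I(z)\big(K^++\chi_i(z)K^-\big)(\omega_i;\omega_I).
\]
Summing \eqref{e:T} over $z$ gives
\[
\sum_zT_z=|Z|\sum_i\avg_I\Big[\frac{\widehat W(g_I)}nK_0+\la\widehat c_i(g_I),K^+\ra+\la\widehat c_i(g_I+g_i),K^-\ra\Big],
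\]
with the functions evaluated at $(\omega_i;\omega_I)$. By \eqref{e:R} and \eqref{e:Wnorm}, for large $n$ there are weights $w_i(b)$, independent of $\theta$, with
\[
w_i(b)\ge\frac{|\widehat W(b)|}n+\|\widehat c_i(b)\|_\infty+\|\widehat c_i(b+g_i)\|_\infty,\qquad\sum_bw_i(b)=R.
\]
Let $J=|Z|\sum_i\avg_Iw_i(g_I)E(\omega_i,\omega_I)$. Applying Lemma~\ref{l:parity}(ii) to each $(i,I)$ shows that
\begin{equation}\label{e:member}
\sum_zT_z+J\in\CC\qquad\text{for every }\theta.
\end{equation}
We will analyze
\[
H_\theta=\sum_zT_z+J-\Psi-M.
\]
The function $-\Psi$ need not belong to $\CC$. It is a sum over sites, and we will absorb it into the law of a single site.

\subsection{Maximum energy of a pattern}

\begin{lemma}\label{l:energy}
For large $n$ the following holds for all $\theta$. At the target of any $z=(y,y')$ with $y$ valid, $|H_\theta-\theta(D(y))|\le\delta/2$. At every other configuration in $\XX$, $H_\theta\le-1/2$.
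\end{lemma}
\begin{proof}
Fix $\omega\in\XX$. Since $k=6t+4$, we have
\begin{equation}\label{e:tiny}
|Z|\,n\gamma^k=O(n^{-t-1}\log^kn)=o(\delta).
\end{equation}

We first deal with $J$. Let $R_i(z)=\sum_bw_i(b)(-1)^{b\cdot z}$, so that $|R_i(z)|\le R_i(0)=R$. Then
\[
J=\sum_z\sum_iR_i(z)\avg_I\chi_I(z)E(\omega_i,\omega_I).
\]
The term $z=0$ is $J_0$. For $z\ne0$, apply Lemma~\ref{l:avg} with $\xi_j=\chi_j(z)$ and the defects marked. This is allowed because $E$ is even. By (a), the term is $O(n\gamma^k)$. Hence $J=J_0+o(\delta)$.

Next consider the terms $T_z$. If $|m_z|\le2\gamma$, then $|T_z|=O(n\gamma^k)$ by \eqref{e:Test}. By \eqref{e:tiny}, all such terms together contribute $o(\delta)$. If $|m_z|>2\gamma$, then \eqref{e:Test} gives
\[
T_z=m_z^k\big(B_z+O((N_z+1)/\log^2n)\big).
\]
At most $t$ of the vectors $A_i$ are nonzero, and $|\Phi_0(\eta_i)|\ge1$ when $\eta_i\ne o$. So \eqref{e:B} gives $B_z\le O(1)-N_z$. Since $k$ is even, there is a constant $N_0\ge t$ such that these terms are nonpositive whenever $N_z>N_0$.

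Suppose first that $N_z>N_0$ for all $z$. Then \eqref{e:J0} gives
\[
H_\theta\le t\max|\psi|-M+o(1)=-1+o(1).
\]

Suppose instead that $N_z\le N_0$ for some $z=(y,y')$. For $\tilde z\ne z$, property (a) applied to $z+\tilde z$ gives $|m_{\tilde z}|\le\gamma+O(1/n)\le2\gamma$. Therefore
\[
H_\theta=T_z+J_0-\Psi-M+o(\delta).
\]
If $y$ is invalid, then \eqref{e:near} gives $H_\theta\le-M+o(1)$. If $y$ is valid, then \eqref{e:near} and \eqref{e:Wapprox} give $H_\theta=-\sum_i|\Phi_0(\eta_i)-A_i|^2+o(1)$. This is at most $-1+o(1)$ unless $\omega$ is the target of $z$. At the target, \eqref{e:W} gives $H_\theta=\theta(D(y))+o(\delta)$.
\end{proof}

The lemma says nothing about configurations with more than $t$ defects. We now suppress them by making the interaction within each site much stronger than everything else.

\subsection{Exact independence}

We use the Poincar\'e--Miranda theorem \cite{Kulpa}. It states that a continuous map from a cube in $\R^N$ to $\R^N$ has a zero if, for each $j$, its $j$th coordinate is negative on the face where the $j$th variable is smallest and positive on the opposite face.

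\begin{proof}[Proof of Proposition~\ref{p:gadget}]
Fix a large $n$, and put $\lambda=2(n+1)/\delta$. For $\Lambda>0$ consider the model
\begin{equation}\label{e:model}
\Lambda\sum_{i=1}^nH_{\rm site}(\text{site }i)+\lambda\Big(\sum_zT_z+J\Big).
\end{equation}
It belongs to $\CC$ by \eqref{e:member}. The law of its states is proportional to
\[
\nu(\omega)=e^{\lambda H_\theta(\omega)}\prod_i\pi_\Lambda(\omega_i),
\qquad\text{where}\quad
\pi_\Lambda(\sigma)\propto e^{\lambda(\psi+e)(\sigma)}\sum_{x\text{ with state }\sigma}e^{\Lambda H_{\rm site}(x)}.
\]
The probability measure $\pi_\Lambda$ is mirror invariant and does not depend on $\theta$. As $\Lambda\to\infty$ it converges to the uniform law $\pi_\infty$ on $\{o,\bar o\}$.

For a pattern $D$ and a law $\pi$ on $\Omega$, define $\mathcal Z_D(\theta,\pi)=\E\,e^{\lambda H_\theta}$ with independent sites drawn as follows. Each site of $D$ takes its prescribed state or the mirror image with equal probability, and every other site has law $\pi$. For $\pi=\pi_\infty$ this is an average over the at most $2^n$ configurations with pattern $D$, and one of these is a target. Lemma~\ref{l:energy} gives
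\[
2^{-n}e^{\lambda(\theta(D)-\delta/2)}\le\mathcal Z_D(\theta,\pi_\infty)\le e^{\lambda(\theta(D)+\delta/2)}.
\]
Thus $\mathcal Z_D(\theta,\pi_\infty)$ is at least $2$ when $\theta(D)=\delta$, and at most $1/2$ when $\theta(D)=-\delta$, whatever the other parameters are.

The functions $\mathcal Z_D$ are uniformly continuous in $(\theta,\pi)$. So for a large finite $\Lambda$, the map $\theta\mapsto(\mathcal Z_D(\theta,\pi_\Lambda)-1)_D$ satisfies the hypothesis of the Poincar\'e--Miranda theorem. Fix $\theta$ such that
\[
\mathcal Z_D(\theta,\pi_\Lambda)=1\qquad\text{for every pattern }D.
\]

The equation for the empty pattern says that $\nu$ is a probability measure. The equation for $D$ says that the sites of $D$ carry their prescribed defects, up to the mirror, with the same probability under $\nu$ as under $\pi_\Lambda^{\otimes n}$. By inclusion--exclusion, any $t$ of the orbits $\{\omega_i,\bar\omega_i\}$ have the same joint law under the two measures.

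To pass from orbits to states, fix $y'\in Y'$ and mirror the sites with $\chi_i(0,y')=-1$. This sends $T_z$ to $T_{z+(0,y')}$ and preserves $J$, $\Psi$, and $\pi_\Lambda$. So it preserves $\nu$. By (b), the law of any $t$ states is invariant under mirroring any subset of them, and it is therefore $\pi_\Lambda^{\otimes t}$. Given its state, the labels of a site are independent of all other sites, with the same conditional law at every site. Hence any $t$ sites of \eqref{e:model} are independent and identically distributed.

Finally, suppose that no edge joins two sites. Then $\nu=\pi_\Lambda^{\otimes n}$, so $H_\theta$ vanishes identically. But $\XX$ has at least $2^n>|Z|$ elements, so it contains a configuration that is not a target. This contradicts Lemma~\ref{l:energy}.
\end{proof}

Reading a message through random low-weight parities, as in \eqref{e:T}, is the local decoding of sparse random codes of Kaufman and Sudan \cite{KS}. A sum of high powers of overlaps is also the energy of a dense associative memory \cite{KH}.

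\section*{Supplementary material}

\subsection*{Proof of Lemma~\ref{l:copies}}

We use Lindeberg's replacement method. Draw $\kappa$, and then draw two independent samples $X,X'$ from $\mu_\kappa$. With $\tilde h=h-\E_{\mu_0}h$, the quantity to be bounded is $\E[\tilde h(X)\tilde h(X')]$. This expectation vanishes under $\mu_0\otimes\mu_0$. So it is at most the $\ell_1$ distance between $\mu_0\otimes\mu_0$ and the law of $(X,X')$.

Let $\Sigma$ be the set of labelings of one site. Both laws are invariant under permuting the sites within each group. Their distance therefore equals the distance between the laws of the counts $n_{i,\zeta}$, where $n_{i,\zeta}$ is the number of sites in group $i$ at which $(X,X')$ takes the value $\zeta\in\Sigma^2$.

Fix $\zeta_0\in\Sigma^2$. Introduce a formal variable $w_{i,\zeta}$ for each $\zeta\ne\zeta_0$, and put $w_{i,\zeta_0}=1$. The two laws of the counts have generating polynomials $P^m$ and $P_0^m$. Here $P=\E\prod_iw_{i,\zeta_i}$, where $(\zeta_i)_{i\le n}$ comes from two independent samples of one copy of the model, and $P_0$ is the same expectation with independent sites. Let $\|\cdot\|$ be the sum of the absolute values of the coefficients. This norm is submultiplicative.

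Expand $P$ and $P_0$ in the variables $w_{i,\zeta}-1$. The coefficient of $\prod_{i\in T}(w_{i,\zeta_i}-1)$ is a marginal probability on the sites $T$. These coefficients agree for $|T|\le t$. So $P-P_0$ is a fixed linear combination of products of at least $t+1$ factors of the form $w-1$.

Both laws have full support. Hence for each variable $w$ we can write $P=\rho\,\frac{1+w}2+(1-\rho)P'$, where $\rho>0$ and $P'$ is a probability generating polynomial. By unimodality of the binomial distribution, $\|(w-1)(\frac{1+w}2)^l\|=O((l+1)^{-1/2})$. Averaging over $l\sim\mathrm{Bin}(j,\rho)$ gives
\[
\|(w-1)P^j\|=O(j^{-1/2}),
\]
and the same holds for $P_0$.

Now write
\[
P^m-P_0^m=\sum_{j=0}^{m-1}(P-P_0)\,P^jP_0^{m-1-j}.
\]
In each term, split the larger power into $t+1$ nearly equal parts, and pair each part with one factor $w-1$. Each term has norm $O(m^{-(t+1)/2})$, and summing over $j$ proves the lemma. \qed

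\subsection*{Proof of Lemma~\ref{l:avg}}

Let $\bar m=\max(|m|,\gamma)$, so that $1/n\le\bar m^2$. There are $n'=n-O(1)$ unmarked sites other than $i$, and on them $\xi$ has mean $m'=m+O(1/n)$. Let $a_j$ be the average of the product of $\xi$ over $j$-tuples of distinct such sites. Multiplying by the sum of $\xi$ over these sites gives
\[
n'm'a_j=(n'-j)a_{j+1}+ja_{j-1},\qquad a_0=1,\quad a_1=m'.
\]
By induction, $a_j=O(\bar m^j)$ for $0\le j\le k$, and $a_j=m^j+O(n^{-1}\bar m^{j-2})$ for $2\le j\le k$.

The tuples $I$ with no marked site have probability $1-O(1/n)$, so they contribute $F_0m^k+O(n^{-1}\bar m^{k-2})$. There are $O(1)$ ways to place $l\ge1$ marked sites in $I$, and each has probability $O(n^{-l})$. Given such a placement, $F$ is constant and the remaining product has mean $a_{k-l}$. The contribution of the placement is $O(n^{-l}\bar m^{k-l})=O(n^{-1}\bar m^{k-2})$. \qed

\end{document}
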